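\documentclass{article}
\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\up}{\mathrm{up}}

\title{Spectrum of the Laplacian on Random Complexes\\ of Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

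\begin{abstract}
We study the up Laplacian of the Linial--Meshulam model $Y_{q+1}(n,p)$ when $p\in(0,1)$ is fixed and $q/n\to\alpha\in(0,1)$. After division by $n$, its empirical eigenvalue distribution converges to Wachter's law. The Gaussian component known from fixed dimension is absent from this law, but it persists in the form of exponentially many outliers. We determine the almost sure limit of the whole spectrum and the exponential growth rate of the number of outliers. The limiting spectral gap, when positive, is an explicit fraction of the minimum degree, strictly less than one. As an application, we show that the thresholds for the vanishing of real homology in degrees $q$ and $q+1$ are $1-(1-\alpha)\alpha^{\alpha/(1-\alpha)}$ and $\alpha(1-\alpha)^{(1-\alpha)/\alpha}$, with Poisson Betti numbers in both critical windows.
\end{abstract}

\tableofcontents

\section{Introduction}

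The Linial--Meshulam complex $Y_{q+1}(n,p)$ \cite{LM,MW} is obtained from the full $q$-skeleton on $n$ vertices by adding each $(q+1)$-simplex independently with probability $p$. For $q=0$ it is the Erd\H{o}s--R\'enyi graph. For fixed $q$, the $q$-th cohomology vanishes at the threshold where the isolated $q$-simplices disappear, both with finite coefficients \cite{LM,MW,KP} and with real coefficients \cite{HKP}. The phase transition of the top real homology was determined by Linial and Peled \cite{LP}.

The spectral theory of the model has also been developed for fixed $q$. Gundert and Wagner \cite{GW} proved concentration of the Laplacian eigenvalues. Knowles and Rosenthal \cite{KR} and Leibzirer and Rosenthal \cite{LR} studied the spectrum of the adjacency matrix. Fountoulakis and Przykucki \cite{FP} showed that for $np=(1+\epsilon)(q+1)\log n$ the spectral gap of the up Laplacian $L_q^{\up}$ equals the minimum degree up to $O(\sqrt{\log n})$. For fixed $p$, Dong \cite{Dong} proved that the \emph{empirical eigenvalue distribution} (EED) of $(L_q^{\up}-\EE L_q^{\up})/\sqrt n$, with the trivial zeros removed, converges to
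\begin{equation}\label{eq:dong}
\mathcal N\bigl(0,p(1-p)\bigr)\boxplus \operatorname{SC}\bigl((q+1)p(1-p)\bigr).
\end{equation}
This extends a theorem of Ding and Jiang \cite{DJ} on graphs.

The Gaussian term in \eqref{eq:dong} comes from the degrees and does not depend on $q$, whereas the semicircular term grows with $q$. This raises a question: \emph{what becomes of the Gaussian component when the dimension grows with $n$?} Its share of the variance tends to zero. On the other hand, the number of simplices increases, and so the extreme degrees move further from their mean. When $q$ is proportional to $n$, the width of the bulk and the extreme fluctuations of the degrees are both of order $n$, and neither can be neglected.

In this paper we answer the question in that regime. Let $q/n\to\alpha\in(0,1)$ and $p\in(0,1)$, and put
\[
a=p(1-\alpha),\qquad b=\alpha(1-p),\qquad r=\sqrt{ab},\qquad \Lambda(z)=z+a+b+\frac{r^2}{z}.
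\]
The EED of $L_q^{\up}/n$ converges to Wachter's law \cite{Wa}, whose continuous part is supported on $[\Lambda(-r),\Lambda(r)]$. Our first main result, Theorem \ref{thm:spectrum}, shows that the spectrum fills the interval
\[
\boxed{[\Lambda(z_-),\Lambda(z_+)],}
\]
where $z_-\le -r$ and $z_+\ge r$ are given by binomial large deviations. Its only other limit points are the atoms of Wachter's law. The spectrum extends beyond each Wachter edge, unless that edge is $0$ or $1$. The outliers have two sources: $q$-simplices of atypical degree, and $(q+2)$-simplices with an atypical number of facets in the complex. For $p>\alpha$ we obtain
\[
\boxed{\text{spectral gap}=d_{\min}\left(1-\frac{(q+2)(1-p)}{p(n-q-1)-d_{\min}}\right)+o(n),}
\]
where $d_{\min}$ is the minimum degree of a $q$-simplex. The factor in parentheses converges to a number in $(0,1)$, in contrast with the result of \cite{FP}.

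Our second main result, Theorem \ref{thm:homology}, concerns the kernel. For $p>\alpha$, the real cohomology in degree $q$ is generated by cocycles of bounded support, and a dual statement holds in degree $q+1$ for $p<\alpha$. This gives both vanishing thresholds and their critical windows. Garland's method \cite{Ga}, on which \cite{GW,HKP,FP} rely, does not apply here. It needs the second eigenvalue of the random walk on each link to be below $1/(q+1)$, whereas the links are copies of $G(n-q,p)$, for which this eigenvalue is of order $n^{-1/2}$. We know of no earlier determination of the spectral gap or of these thresholds in linear dimension.

Two lines of work in random matrix theory are close to ours. Alt, Ducatez and Knowles \cite{ADK} and Tikhomirov and Youssef \cite{TY} showed that large degrees produce outliers in Erd\H{o}s--R\'enyi graphs of logarithmic mean degree. Our degrees are also logarithmic in the size of the matrix, and we construct outliers from approximate eigenvectors with disjoint supports, as in \cite{ADK}. Kunisky \cite{Ku} gave a criterion for convergence to Wachter's law, which we use for the bulk. He verified it for random subsets of tight frames with $N$ vectors and coherence $N^{-1/2+o(1)}$. The boundary vectors considered here form a tight frame with coherence of order $1/\log N$.

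The main difficulty is to exclude all other outliers. We let the random matrix act on vector-valued polynomials of low degree. This device is used for norm estimates in \cite{BKM,BKNPW} and by Meller \cite{Me}, who follows an argument of Fang and also groups the basis polynomials according to their supports. Here we group them by the cliques of the Johnson graph on which they have high degree, and then condition on those cliques. The relevant operator becomes asymptotically triangular, and the outliers can be read off from one diagonal block.

Section \ref{sec:prelim} fixes the notation and collects standard facts. The results are stated in Section \ref{sec:main}. The spectral theorems are proved in Section \ref{sec:spec}, and the homological theorem in Section \ref{sec:hom}.

\section{Preliminary}\label{sec:prelim}

\subsection{Linial--Meshulam model}

To treat the critical windows we let the probability depend on $n$. Throughout, $Y=Y_{q+1}(n,p_n)$ with $q=q(n)$, and
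\begin{equation}\label{eq:regime}
\alpha_n:=\frac{q+2}{n}\to\alpha\in(0,1),\qquad p_n\to p\in(0,1).
\end{equation}
An event holds \emph{eventually} if almost surely it holds for all large $n$. All our exceptional probabilities are summable, so the coupling of different $n$ plays no role. Scalars stand for multiples of the identity, $|v|$ is the Euclidean norm, and $A_{FG}$ is the submatrix of $A$ with rows in $F$ and columns in $G$.

Let $\Delta$ be the set of $(q+2)$-subsets of $[n]$, and $N=|\Delta|$. Let $\xi_\tau$ be the indicator that $\tau\in\Delta$ belongs to $Y$, and $D=\diag(\xi_\tau)$. If $B_j$ denotes the $j$-th boundary matrix of the full simplex on $[n]$, then $L_q^{\up}=B_{q+1}DB_{q+1}^\top$. We use the standard identities
\[
B_{q+1}B_{q+2}=0,\qquad B_{q+1}^\top B_{q+1}+B_{q+2}B_{q+2}^\top=n .
\]
They show that $Q=B_{q+1}^\top B_{q+1}/n$ is an orthogonal projection on $\RR^\Delta$. Its diagonal entries equal $\alpha_n$, and its rank is $N_q=\alpha_nN=\binom{n-1}{q+1}$.

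The matrix $L_q^{\up}$ vanishes on $(\im B_{q+1})^\perp$. Let
\[
0\le\lambda_1\le\dots\le\lambda_{N_q}\le 1
\]
be the eigenvalues of $L_q^{\up}/n$ on $\im B_{q+1}$. The \emph{spectral gap} of $Y$ is $n\lambda_1$. Since $B_{q+1}/\sqrt n$ maps $\im Q$ isometrically onto $\im B_{q+1}$, the $\lambda_i$ are also the eigenvalues of $QDQ$ on $\im Q$. We mostly work with
\[
S=Q-\alpha_n,\qquad Z=D-p_n,\qquad X=SZ.
\]
These matrices have norm at most $1$, and
\begin{equation}\label{eq:S2}
S^2=(1-2\alpha_n)S+\alpha_n(1-\alpha_n).
\end{equation}

\subsection{Cliques of the Johnson graph}

Two elements of $\Delta$ are \emph{adjacent} if they share $q+1$ points. Distances and neighbourhoods refer to this Johnson graph. The entry $S_{\tau\tau'}$ is $\pm1/n$ for adjacent $\tau,\tau'$ and zero otherwise.

\begin{definition}
The \emph{star} of a $q$-simplex $\sigma$ is $\{\tau\in\Delta:\tau\supset\sigma\}$. The \emph{shell} of a $(q+2)$-simplex $\rho$ is $\{\tau\in\Delta:\tau\subset\rho\}$. A \emph{clique} is a star or a shell. For a clique $C$, let $u_C\in\RR^\Delta$ be $n^{-1/2}$ times the corresponding row of $B_{q+1}$ or column of $B_{q+2}$. Put $s_C=1$ for stars, $s_C=-1$ for shells, and
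\[
z_C=s_C\,u_C^\top Zu_C=\frac{s_C}{n}\sum_{\tau\in C}(\xi_\tau-p_n)\in[-1,1].
\]
\end{definition}

Stars have $n-q-1$ elements and shells have $q+3$. The \emph{degree} of $\sigma$, or of its star, is the number of elements of the star that belong to $Y$. The vector $u_C$ has entries $\pm n^{-1/2}$ on $C$ and vanishes elsewhere, and
\begin{equation}\label{eq:frame}
\sum_{C\text{ star}}u_Cu_C^\top=Q,\qquad \sum_{C\text{ shell}}u_Cu_C^\top=1-Q.
\end{equation}
The following facts are immediate from the definitions.
\begin{itemize}
\item[(J1)] Adjacent $\tau,\tau'$ lie in exactly one common star and one common shell. For either of these cliques $C$ we have $S_{\tau\tau'}=s_Cu_C(\tau)u_C(\tau')$. Every common neighbour of $\tau,\tau'$ lies in one of the two.
\item[(J2)] Distinct non-adjacent elements have at most $4$ common neighbours. Distinct cliques share at most $2$ elements. An element outside a clique has at most $2$ neighbours in it.
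\end{itemize}
Let
\[
h=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
\]
There are $e^{nh+o(n)}$ cliques of each kind, and only polynomially many lie within a bounded distance of a given one. A greedy choice therefore gives the following.
\begin{itemize}
\item[(J3)] For fixed $R$, there are $e^{nh+o(n)}$ stars with pairwise disjoint $R$-neighbourhoods, and likewise for shells.
\end{itemize}

\subsection{Pairs of projections}

Let $a,b,r,\Lambda$ be as in the introduction, and put $a'=(1-p)(1-\alpha)$ and $b'=\alpha p$. Then $ab=a'b'=r^2$ and
\[
\Lambda(z)=\frac{(z+a)(z+b)}{z}=1+\frac{(z-a')(z-b')}{z}.
\]
The function $\Lambda$ is strictly increasing on $(-\infty,-r]$ and on $[r,\infty)$. A subscript $n$, as in $a_n$ or $\Lambda_n$, means that $(\alpha,p)$ is replaced by $(\alpha_n,p_n)$.

\begin{lemma}\label{lem:two}
\begin{itemize}
\item[(a)] To the eigenvalues $\lambda_i\in(0,1)$ correspond mutually orthogonal $X$-invariant planes, on which the eigenvalues of $X$ are the two roots of $\Lambda_n(z)=\lambda_i$. If some $\lambda_i$ equals $0$, then $-a_n$ is an eigenvalue of $X$. If some $\lambda_i$ equals $1$, then $a_n'$ is an eigenvalue of $X$.
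\item[(b)] The eigenvalues of $M=(Q+D-1)^2$ in $(0,1)$ are the $\lambda_i\in(0,1)$, with doubled multiplicities. For real $z\neq0$ and $v\in\RR^\Delta$,
\[
|(M-\Lambda_n(z))v|\le(1+1/|z|)\,|(X-z)v|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the two-subspace theorem \cite{Ha}, $\RR^\Delta$ is an orthogonal sum of common eigenlines of $Q,D$ and of invariant planes, one for each $\lambda_i\in(0,1)$. On such a plane, $Q$ and $D$ have rank one and $\tr QD=\lambda_i$. Hence $X$ has trace $\lambda_i-a_n-b_n$ and determinant $r_n^2$ there, and $M=\lambda_i$. On lines with $(Q,D)=(1,0),(0,1),(1,1),(0,0)$, the values of $X$ are $-a_n,-b_n,a_n',b_n'$ and those of $M$ are $0,0,1,1$. This proves the statements about eigenvalues. By Cayley--Hamilton it also gives $M=\Lambda_n(X)$, so
\[
M-\Lambda_n(z)=(1-z^{-1}r_n^2X^{-1})(X-z).
\]
Finally, $\|r_n^2X^{-1}\|\le r_n^2\|Z^{-1}\|\|S^{-1}\|\le1$.
\end{proof}

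\emph{Wachter's law} is the probability measure
\[
\mu_{\alpha,p}=\Bigl(1-\frac p\alpha\Bigr)_+\delta_0+\Bigl(1-\frac{1-p}{\alpha}\Bigr)_+\delta_1+
\frac{\sqrt{(\Lambda(r)-x)(x-\Lambda(-r))}}{2\pi\alpha\,x(1-x)}\,\mathbf 1_{[\Lambda(-r),\Lambda(r)]}(x)\,dx .
\]

\begin{lemma}[{\cite[Theorem 1.5]{Ku}}]\label{lem:kunisky}
Let $A,A'$ be random orthogonal projections of size $N\to\infty$ with $N^{-1}\EE\tr A\to\alpha$ and $N^{-1}\EE\tr A'\to p$. Suppose that $N^{-1}\EE\tr\bigl[((A-\alpha)(A'-p))^j\bigr]\to0$ for all $j\ge1$. Then the expected moments of the EED of $AA'A$ converge to the moments of $(1-\alpha)\delta_0+\alpha\mu_{\alpha,p}$.
\end{lemma}

\subsection{Large deviations of the degrees}

Let $\KL(x\|p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ for $x\in[0,1]$, and $\KL(x\|p)=\infty$ otherwise. Define
\[
\II_1(z)=(1-\alpha)\KL\Bigl(p+\frac z{1-\alpha}\Big\|p\Bigr),\qquad
\II_2(z)=\alpha\KL\Bigl(p-\frac z\alpha\Big\|p\Bigr),\qquad \II=\min(\II_1,\II_2).
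\]
The functions $\II_1$ and $\II_2$ are finite exactly on $[-a,a']$ and $[-b,b']$, respectively. On these intervals they are continuous and strictly convex, with minimum $0$ at $z=0$. We can therefore define $z_\pm$ by
\[
[z_-,z_+]=\{z:\II(z)\le h\}.
\]

\begin{lemma}\label{lem:ld}
\begin{itemize}
\item[(a)] Let $W$ be a closed interval. Eventually, the number of cliques with $z_C\in W$ is at most $\exp(n(h-\min_W\II)+o(n))$. In particular, it is eventually zero if $W$ is disjoint from $[z_-,z_+]$.
\item[(b)] For a star $C$ and $z\in(-a,a')$ we have $\Pr(|z_C-z|\le1/n)=e^{-n\II_1(z)+o(n)}$. The same holds for a shell, with $(-b,b')$ and $\II_2$.
\item[(c)] We have $z_-\le-r$, strictly unless $p=\alpha$. We have $z_+\ge r$, strictly unless $p=1-\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Stirling's formula for the binomial probabilities gives (b), and gives the bound in (a) for the expected number of cliques. Markov's inequality and the Borel--Cantelli lemma then give (a).

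By Jensen's inequality, $\KL(x\|p)\le\log\bigl(1+\frac{(x-p)^2}{p(1-p)}\bigr)$ on $[0,1]$. Hence, whenever the left sides are finite,
\[
\II_1(\pm r)\le-(1-\alpha)\log(1-\alpha)<h,\qquad \II_2(\pm r)\le-\alpha\log\alpha<h.
\]
Now $\max(a,b)\ge r$, strictly unless $p=\alpha$, and $\max(a',b')\ge r$, strictly unless $p=1-\alpha$. This proves (c).
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The limiting spectrum}

We begin with the bulk.

\begin{theorem}[Limiting eigenvalue distribution]\label{thm:bulk}
Under \eqref{eq:regime}, the measure $\frac1{N_q}\sum_i\delta_{\lambda_i}$ almost surely converges weakly to $\mu_{\alpha,p}$.
\end{theorem}

The next theorem accounts for all the eigenvalues.

\begin{theorem}[Limiting spectrum]\label{thm:spectrum}
Assume \eqref{eq:regime}.
\begin{itemize}
\item[(i)] Almost surely, $\{\lambda_1,\dots,\lambda_{N_q}\}$ converges in Hausdorff distance to
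\[
\boxed{\Sigma=[\Lambda(z_-),\Lambda(z_+)]\cup\{\text{atoms of }\mu_{\alpha,p}\}.}
\]
\item[(ii)] Let $z\in(z_-,-r)\cup(r,z_+)$ and $\eta>0$. For every sufficiently small $\delta>0$, eventually
\[
\Bigl|\frac1n\log\#\{i:|\lambda_i-\Lambda(z)|\le\delta\}-\bigl(h-\II(z)\bigr)\Bigr|\le\eta .
\]
\item[(iii)] If $p>\alpha$, then almost surely $\lambda_1\to\Lambda(z_-)$ and
\[
n\lambda_1=d_{\min}\left(1-\frac{(q+2)(1-p)}{p(n-q-1)-d_{\min}}\right)+o(n).
\]
\end{itemize}
\end{theorem}

Both terms of \eqref{eq:dong} can be recognized in part (ii). The rate $\II_1$ is the large deviation form of the Gaussian law of the degrees. The map $z\mapsto z+r^2/z$ is the one that locates an outlier under the addition of a free semicircular variable of variance $r^2$.

\begin{example}
Take $\alpha=1/2$ and $p=0.9$, so that $a=0.45$, $b=0.05$ and $r=0.15$. Wachter's law is supported on $[0.2,0.8]\cup\{1\}$. Solving $\II(z)=\log2$ gives $z_\pm\approx\pm0.353$, and so $\Sigma\approx[0.083,0.917]\cup\{1\}$. The lower outliers come from stars and the upper ones from shells. The spectral gap is about $0.083n$, while the minimum degree is about $0.097n$.
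\end{example}

\subsection{Real homology}

Let $\beta_j=\dim H_j(Y;\RR)$, and put
\[
\gamma_+=(1-\alpha)\log\frac1{1-p},\qquad \gamma_-=\alpha\log\frac1p .
\]
The values of $p$ at which $\gamma_+=h$ and $\gamma_-=h$ are, respectively,
\[
p_+=1-(1-\alpha)\,\alpha^{\alpha/(1-\alpha)},\qquad p_-=\alpha\,(1-\alpha)^{(1-\alpha)/\alpha}.
\]
They satisfy $p_-<\alpha<p_+$.

\begin{theorem}[Homological thresholds]\label{thm:homology}
Assume \eqref{eq:regime}.
\begin{itemize}
\item[(i)] Eventually, $\beta_q=0$ if $p>p_+$, and $\beta_q>0$ if $p<p_+$. Eventually, $\beta_{q+1}=0$ if $p<p_-$, and $\beta_{q+1}>0$ if $p>p_-$.
\item[(ii)] If $p>\alpha$, then eventually $H^q(Y;\RR)$ is spanned by classes of cocycles supported on at most $\lfloor h/\gamma_+\rfloor$ simplices. If $p<\alpha$, then eventually $H_{q+1}(Y;\RR)$ is spanned by cycles that are linear combinations of the boundaries of at most $\lfloor h/\gamma_-\rfloor$ simplices of dimension $q+2$.
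\item[(iii)] Almost surely, $\frac1n\log\beta_q\to h-\gamma_+$ if $\alpha<p<p_+$, and $\frac1n\log\beta_{q+1}\to h-\gamma_-$ if $p_-<p<\alpha$.
\item[(iv)] Let $\nu\in(0,\infty)$. If $\binom n{q+1}(1-p_n)^{n-q-1}\to\nu$, then $\beta_q$ converges in distribution to $\operatorname{Poisson}(\nu)$. If $\binom n{q+3}p_n^{q+3}\to\nu$, the same holds for $\beta_{q+1}$.
\end{itemize}
\end{theorem}

\begin{example}
In the middle dimension $\alpha=1/2$, the top homology appears at $p=1/4$ and the $q$-th homology vanishes at $p=3/4$. There is a third transition at $p=1/2$. Below it, $\beta_q\ge N_q-\tr D$ gives $\beta_q=2^{n+o(n)}$. For $1/2<p<3/4$ we have $\beta_q=(2\sqrt{1-p})^{n+o(n)}$. Thus the base of the exponential drops from $2$ to $\sqrt2$ at $p=1/2$.
\end{example}

Our arguments are spectral, and they give no information on torsion. They also do not cover $\alpha\in\{0,1\}$.

\section{Proof of the limiting spectrum}\label{sec:spec}

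Section \ref{sec:tri} describes the action of $X$ on polynomials, which already gives Theorem \ref{thm:bulk}. Section \ref{sec:key} proves the estimate that excludes unexpected eigenvalues. Section \ref{sec:proof} constructs the outliers and completes the proof of Theorem \ref{thm:spectrum}.

\subsection{Triangular structure}\label{sec:tri}

Call a family $\cS$ of cliques \emph{small} if $|\cS|\le4n^{0.3}$. In this subsection we fix a small family, possibly empty, and let $T$ be its union. We also fix arbitrary values of the variables $\xi_\tau$ with $\tau\in T$. Expectations are over the remaining variables, and all error terms are uniform in these choices.

Consider the $\RR^\Delta$-valued functions of the remaining variables, with the norm $\|f\|^2=\EE|f|^2$. Put $\omega=\sqrt{p_n(1-p_n)}$ and $\phi_F=\prod_{\tau\in F}\bigl((\xi_\tau-p_n)/\omega\bigr)$. The functions $e_\tau\phi_F$, for $\tau\in\Delta$ and $F\subset\Delta\setminus T$, form an orthonormal basis. Let $\Pi_0,\Pi_T,\Pi_1$ be the projections onto the spans of the basis functions with
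\[
\tau\notin T\cup F,\qquad \tau\in T,\qquad \tau\in F,
\]
respectively. Write $f_0,f_T,f_1$ for the corresponding components of $f$.

The matrix $S$ acts on each fibre $\RR^\Delta\phi_F$ separately. For $\tau\in T$, the matrix $Z$ multiplies $e_\tau\phi_F$ by the constant $\xi_\tau-p_n$. For $\tau\notin T$,
\begin{equation}\label{eq:Z}
Z\,e_\tau\phi_F=
\begin{cases}
\omega\,e_\tau\phi_{F\cup\{\tau\}}&\text{if }\tau\notin F,\\
\omega\,e_\tau\phi_{F\setminus\{\tau\}}+(1-2p_n)\,e_\tau\phi_F&\text{if }\tau\in F.
\end{cases}
\end{equation}

\begin{definition}
A set $F\subset\Delta\setminus T$ is \emph{sparse} if $|F|\le n^{1.1}$ and $|F\cap C|\le n^{0.8}$ for every clique $C$. A function is sparse if its expansion involves only sparse sets.
\end{definition}

\begin{lemma}\label{lem:sparse}
Let $F\subset\Delta\setminus T$ be a sparse set with at most one element added. Then
\[
\|S_{FF}\|=o(1),\qquad \|S_{TF}\|=o(1),\qquad \|S_{\Delta F}\|\le\sqrt{\alpha(1-\alpha)}+o(1).
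\]
\end{lemma}

\begin{proof}
By (J1) and (J2), two distinct elements have $O(n^{0.8})$ common neighbours in $F$. Hence the number of walks of length two inside $F$ from a given element is $O(|F|n^{0.8})=O(n^{1.9})$. The absolute row sums of $(S_{FF})^2$ are therefore $O(n^{-0.1})$, which gives the first bound.

By (J2), there are at most $2|\cS||F|=O(n^{1.4})$ edges between $F$ and $T$. So the Frobenius norm of $S_{TF}$ is $O(n^{-0.3})$. Finally, $\|S_{\Delta F}\|^2=\|(S^2)_{FF}\|$, and the third bound follows from \eqref{eq:S2} and the first.
\end{proof}

\begin{lemma}\label{lem:tri}
For every sparse $f$,
\begin{itemize}
\item[(a)] $\|Xf_0\|\le(r+o(1))\|f_0\|$ and $\|(\Pi_T+\Pi_1)Xf_0\|\le o(1)\|f_0\|$;
\item[(b)] $\Pi_TXf_T=S_{TT}Z_{TT}f_T$ and $\|\Pi_1Xf_T\|\le o(1)\|f_T\|$;
\item[(c)] $\|\Pi_1Xf_1\|\le(r+o(1))\|f_1\|$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(d)] Let $g$ be a constant vector that vanishes on $T$, with $|g|\le1$, and fix $j\ge0$. Then $\|X^jg-g_j\|=o(1)$ for some $g_j\in\im\Pi_0$ that involves only sets of size $j$ and satisfies $\|g_j\|\le r^j+o(1)$.
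\end{itemize}
\end{lemma}

\begin{proof}
Note that $\omega\sqrt{\alpha(1-\alpha)}\to r$. By \eqref{eq:Z}, $Zf_0$ has norm $\omega\|f_0\|$, and its component in the fibre of $F$ is supported on $F$. Each $F$ that occurs satisfies the hypothesis of Lemma \ref{lem:sparse}. Applying that lemma in each fibre gives (a).

The function $Zf_T$ is sparse and supported on $T$, so (b) follows from the bound on $S_{FT}=S_{TF}^\top$.

By \eqref{eq:Z}, $Zf_1=f'+(1-2p_n)f_1$, where $f'$ is sparse and $\|f'\|=\omega\|f_1\|$. In the fibre of $F$, the operator $\Pi_1S$ acts as $S_{F\Delta}$ and $\Pi_1S\Pi_1$ acts as $S_{FF}$. This gives (c).

For (d), take $g_0=g$ and $g_{j+1}=\Pi_0Xg_j$, and use (a), \eqref{eq:Z} and $\|X\|\le1$ inductively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
Apply Lemma \ref{lem:tri}(d) with $T=\emptyset$ and $g=e_\tau$. For $j\ge1$ the function $g_j$ has mean zero. Hence $\EE(X^j)_{\tau\tau}=o(1)$ uniformly in $\tau$, and $N^{-1}\EE\tr X^j\to0$. Since $\|X-(Q-\alpha)(D-p)\|\to0$, Lemma \ref{lem:kunisky} gives
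\[
\frac1{N_q}\EE\tr\bigl[(QDQ)^j\bigr]\to\int x^j\,d\mu_{\alpha,p}(x)\qquad(j\ge1).
\]
Changing one $\xi_\tau$ changes $QDQ$ by a matrix of trace norm at most $1$, and so changes the trace above by at most $j$. By McDiarmid's inequality and the Borel--Cantelli lemma, the moments converge almost surely. All the measures are supported on $[0,1]$, so weak convergence follows.
\end{proof}

\subsection{Invertibility away from the atypical cliques}\label{sec:key}

Throughout this subsection we fix a real $z$ with $|z|>r$ and a number $\epsilon>0$. Constants may depend on $\alpha,p,z,\epsilon$.

\begin{proposition}[Invertibility]\label{prop:key}
There are constants $K,c_0>0$ such that, for large $n$, with probability at least $1-\exp(-c_0n^{1.1})$,
\begin{equation}\label{eq:key}
|v|^2\le K\,|(X-z)v|^2+K\sum_{C:\,|z_C-z|\le\epsilon}\langle u_C,v\rangle^2\qquad\text{for all }v\in\RR^\Delta .
\end{equation}
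\end{proposition}

We first prove an averaged version of \eqref{eq:key} in the setting of Section \ref{sec:tri}. Let
\[
\cS^*=\{C\in\cS:|z_C-z|\le\epsilon/2\}.
\]
This family is determined by the variables that have been fixed.

\begin{lemma}\label{lem:T}
There is a constant $K_1$ such that, for large $n$ and all $v\in\RR^T$,
\[
|v|^2\le K_1|(S_{TT}Z_{TT}-z)v|^2+K_1\sum_{C\in\cS^*}\langle u_C,v\rangle^2 .
\]
\end{lemma}

\begin{proof}
Let $U$ be the $T\times\cS$ matrix with columns $u_C$, and let $E=\diag(s_C)$. By \eqref{eq:frame}, $\|U\|\le1$. We claim that, in operator norm,
\begin{equation}\label{eq:approx}
\begin{gathered}
S_{TT}=UEU^\top+o(1),\qquad U^\top U=\diag(|C|/n)+o(1),\\
EU^\top Z_{TT}U=\diag(z_C)+o(1).
\end{gathered}
\end{equation}
In the last two relations the diagonal entries agree exactly. The other entries are at most $2/n$ in absolute value by (J2), so the errors are $O(|\cS|/n)$.

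For the first relation, consider row $\tau$ of $S_{TT}-UEU^\top$. Its diagonal entry is at most $|\cS|/n$ in absolute value. By (J1), its entry at a neighbour $\tau'$ vanishes if exactly one clique of $\cS$ contains both $\tau$ and $\tau'$, and is $\pm1/n$ otherwise. If there is no such clique, then $\tau'$ lies in a clique of $\cS$ that misses $\tau$. By (J2) there are at most $2|\cS|$ such $\tau'$. If there are two such cliques, they determine $\tau'$, which leaves at most $|\cS|^2$ possibilities. The absolute row sums are thus $O(|\cS|^2/n)=o(1)$, and \eqref{eq:approx} follows.

Put $w=(UEU^\top Z_{TT}-z)v$ and $y=z^{-1}EU^\top Z_{TT}v$. Then $|y|=O(|v|)$ and
\[
v=Uy-w/z .
\]
Multiplying this identity by $EU^\top Z_{TT}$ and by $U^\top$, and using \eqref{eq:approx}, we obtain
\[
\diag(z_C-z)\,y=O(|w|)+o(|v|),\qquad \diag(|C|/n)\,y=U^\top v+O(|w|)+o(|v|),
\]
with errors measured in Euclidean norm. The first relation bounds the part of $y$ outside $\cS^*$. Since $|C|/n$ is bounded below, the second bounds the part in $\cS^*$. Hence
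\[
|v|\le|y|+|w|/|z|\le O(|w|)+O\Bigl(\Bigl(\sum_{C\in\cS^*}\langle u_C,v\rangle^2\Bigr)^{1/2}\Bigr)+o(|v|).
\]
As $|w|\le|(S_{TT}Z_{TT}-z)v|+o(|v|)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cond}
There is a constant $c\in(0,1)$ such that, for large $n$ and every sparse $f$,
\[
c\|f\|^2\le\|(X-z)f\|^2+\EE\sum_{C\in\cS^*}\langle u_C,f\rangle^2 .
\]
\end{lemma}

\begin{proof}
Denote the right side by $\rho^2$. Apply $\Pi_1$, $\Pi_T$ and $\Pi_0$ to $(X-z)f$. Lemma \ref{lem:tri} and $\|X\|\le1$ give
\begin{align*}
(|z|-r)\|f_1\|&\le\rho+o(\|f\|),\\
\|(S_{TT}Z_{TT}-z)f_T\|&\le\rho+\|f_1\|+o(\|f\|),\\
(|z|-r)\|f_0\|&\le\rho+\|f_1\|+\|f_T\|+o(\|f\|).
\end{align*}
Apply Lemma \ref{lem:T} to each value of $f_T$, noting that $\langle u_C,f_T\rangle=\langle u_C,f\rangle$ for $C\in\cS$. The three inequalities then bound $\|f_1\|$, $\|f_T\|$ and $\|f_0\|$, in this order, by $O(\rho)+o(\|f\|)$.
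\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Now all the $\xi_\tau$ are random, and we expand functions in the full basis $e_\tau\phi_F$, $F\subset\Delta$. Let $c$ be as in Lemma \ref{lem:cond}. By the Weierstrass theorem there is a polynomial $\psi$ with
\[
\mathbf 1_{\{|x-z|\le\epsilon/2\}}\le\psi(x)\le\mathbf 1_{\{|x-z|\le\epsilon\}}+c/4\qquad(x\in[-1,1]).
\]
Define the random symmetric matrix
\[
A=(X-z)^\top(X-z)+\sum_C\psi(z_C)\,u_Cu_C^\top .
\]
Its entries are polynomials in $\xi$ of degree at most $d=\max(2,\deg\psi)$. Since $\sum_Cu_Cu_C^\top=1$, we have $0\preceq A\preceq\kappa$, where $\kappa=(1+|z|)^2+2$. For the same reason, $A\succeq c/2$ implies \eqref{eq:key} with $K=4/c$. It therefore suffices to bound the probability that $A\succeq c/2$ fails.

\emph{Step 1: polynomials of low degree.} We claim that, for large $n$,
\begin{equation}\label{eq:low}
\EE\langle f,Af\rangle\ge\tfrac34c\,\|f\|^2\qquad\text{whenever }\deg f\le n^{1.1}.
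\end{equation}
Let $|F|\le n^{1.1}$. If $j$ cliques each contain at least $n^{0.8}/2$ elements of $F$, then (J2) gives $|F|\ge jn^{0.8}/2-j(j-1)$. This is impossible for $j=\lceil4n^{0.3}\rceil$. Hence the cliques with $|F\cap C|\ge n^{0.8}/2$ form a small family.

For an integer $\theta\in[\frac34n^{0.8},n^{0.8}]$, call $F$ \emph{critical} if $\bigl||F\cap C|-\theta\bigr|\le d$ for some clique $C$. Each $F$ is critical for at most $4(2d+1)n^{0.3}$ values of $\theta$. By averaging, we can choose $\theta$ so that the critical sets contribute $O(n^{-1/2})\|f\|^2$ to $\|f\|^2$. Let $f'$ be obtained from $f$ by deleting their terms, so that $\|f-f'\|=o(\|f\|)$.

Group the terms of $f'$ according to the small family $\cS(F)=\{C:|F\cap C|>\theta\}$. This gives an orthogonal decomposition $f'=\sum_\cS f^\cS$. If $F,F'$ are not critical and $\cS(F)\ne\cS(F')$, then $|F\triangle F'|>d$. Every monomial of $A$ then misses a variable in $F\triangle F'$, so $\EE[\phi_FA\phi_{F'}]=0$. Therefore
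\[
\EE\langle f',Af'\rangle=\sum_\cS\EE\langle f^\cS,Af^\cS\rangle .
\]
Fix $\cS$ and condition on the variables in its union $T$. If $\cS(F)=\cS$, then $F\setminus T$ is sparse, so $f^\cS$ becomes a sparse function. Lemma \ref{lem:cond} and the lower bound on $\psi$, averaged over the conditioning, give $\EE\langle f^\cS,Af^\cS\rangle\ge c\|f^\cS\|^2$. Thus $\EE\langle f',Af'\rangle\ge c\|f'\|^2$. Since $\|A\|\le\kappa$, this proves \eqref{eq:low}.

\emph{Step 2: a high moment.} Let $G=1-A/\kappa\succeq0$, and let $\Pi$ be the projection onto the functions of degree at most $n^{1.1}$. By \eqref{eq:low}, $\|\Pi G\Pi\|\le1-3c/(4\kappa)$. Put $j=\lfloor n^{1.1}/d\rfloor$. For $i\le j$ the function $G^ie_\tau$ has degree at most $n^{1.1}$, so $G^je_\tau=(\Pi G\Pi)^je_\tau$. Consequently
\[
\EE\tr G^j\le N\bigl(1-3c/(4\kappa)\bigr)^j .
\]
If $A$ has an eigenvalue below $c/2$, then $\tr G^j\ge(1-c/(2\kappa))^j$. By Markov's inequality and $N\le2^n$, this has probability at most $\exp(-c_0n^{1.1})$.
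\end{proof}

\subsection{Proof of Theorem \ref{thm:spectrum}}\label{sec:proof}

It remains to show that atypical cliques do produce eigenvalues.

\begin{lemma}\label{lem:quasi}
Let $|z|>r$ and $\eta'>0$. There is an integer $R$ with the following property. For large $n$ and every clique $C$ there is a random vector $v_C$ such that:
\begin{itemize}
\item[(a)] $v_C$ and $Xv_C$ are supported in the $R$-neighbourhood of $C$ and depend only on the variables there;
\item[(b)] given any values of $(\xi_\tau)_{\tau\in C}$ with $|z_C-z|\le1/n$, with probability at least $1/2$ we have $v_C\ne0$ and $|(X-z)v_C|\le\eta'|v_C|$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $t$ with $(r/|z|)^t\le\eta'/10$. Let $u=u_C/|u_C|$ and $g=\mathbf 1_{\Delta\setminus C}Xu$, and put
\[
v_C=u+\sum_{j=0}^{t-1}z^{-j-1}X^jg .
\]
Then (a) holds with $R=t+1$. By (J1), $S_{CC}=s_C(u_Cu_C^\top-1/n)$, and so $Xu=z_Cu+g+O(1/n)$. If $|z_C-z|\le1/n$, the sum telescopes and gives
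\[
(X-z)v_C=z^{-t}X^tg+O(1/n).
\]
After conditioning on the variables in $C$, the vector $g$ is constant. Lemma \ref{lem:tri}(d) with $\cS=\{C\}$ yields
\[
\|(X-z)v_C\|\le\eta'/10+o(1),\qquad \|\mathbf 1_Cv_C-u\|=o(1).
\]
By Markov's inequality, with conditional probability at least $1/2$ we have $|(X-z)v_C|\le\eta'/2$ and $|v_C|\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
\emph{Part (ii).} Since $\min(a,b)\le r$ and $\min(a',b')\le r$, exactly one of $\II_1,\II_2$ is finite near $z$, and $z$ is interior to its domain. Thus $\II$ is continuous at $z$ and $\II(z)<h$. Also $\Lambda(z)\in(0,1)\setminus[\Lambda(-r),\Lambda(r)]$. We take $\delta$ so small that $[\Lambda(z)-\delta,\Lambda(z)+\delta]$ lies in this set.

For the lower bound, apply Lemma \ref{lem:quasi} with $(1+1/|z|)\eta'=\delta/2$. By (J3), choose $e^{nh+o(n)}$ cliques of the relevant kind with disjoint $R$-neighbourhoods. Call such a clique good if $v_C\neq0$ and $|(X-z)v_C|\le\eta'|v_C|$. These events are independent, and by Lemma \ref{lem:ld}(b) each has probability at least $e^{-n\II(z)-o(n)}$. By Chernoff's bound, eventually there are at least $e^{n(h-\II(z))-o(n)}$ good cliques. The supports are disjoint, so $|(X-z)v|\le\eta'|v|$ on the span of their vectors. Lemma \ref{lem:two}(b) gives $|(M-\Lambda_n(z))v|\le\frac\delta2|v|$ on this span. By the min--max principle, at least $e^{n(h-\II(z))-o(n)}$ of the $\lambda_i$ lie within $\delta$ of $\Lambda(z)$.

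For the upper bound, choose $\epsilon$ such that $\II\ge\II(z)-\eta/2$ on $[z-\epsilon,z+\epsilon]$, and let $K$ be given by Proposition \ref{prop:key}. Let $\delta$ be small and $n$ large. By Lemma \ref{lem:two}(a), each $\lambda_i$ within $\delta$ of $\Lambda(z)$ gives a real eigenvector of $X$ whose eigenvalue is within $\frac12K^{-1/2}$ of $z$. These eigenvectors are orthogonal, so $K|(X-z)v|^2\le|v|^2/4$ on their span. By \eqref{eq:key}, the map $v\mapsto(\langle u_C,v\rangle)_{|z_C-z|\le\epsilon}$ is injective on this span. Lemma \ref{lem:ld}(a) now gives the required bound on its dimension.

\emph{Part (i).} Theorem \ref{thm:bulk} and part (ii), applied to a countable dense set of $z$, show that almost surely every point of $\Sigma$ is a limit of eigenvalues.

Conversely, let $z\notin[z_-,z_+]$, so that $|z|>r$ by Lemma \ref{lem:ld}(c). For small $\epsilon$, the sum in \eqref{eq:key} is eventually empty by Lemma \ref{lem:ld}(a). Then $X$ has no real eigenvalue at distance less than $K^{-1/2}$ from $z$. By compactness, almost surely all real eigenvalues of $X$ lie within $o(1)$ of $[z_-,z_+]$.

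Suppose that, along a subsequence, eigenvalues $\lambda^{(n)}$ converge to some $\lambda\notin\Sigma$. We claim that for large $n$ the matrix $X$ has a real eigenvalue $\zeta_n$ with $|\zeta_n|>r_n$ and $\Lambda_n(\zeta_n)=\lambda^{(n)}$. If $\lambda^{(n)}\in(0,1)$, this follows from Lemma \ref{lem:two}(a), because $\lambda\notin[\Lambda(-r),\Lambda(r)]$. If $\lambda^{(n)}=0$, then $0\notin\Sigma$, which forces $p>\alpha$, and we take $\zeta_n=-a_n$. If $\lambda^{(n)}=1$, then likewise $p<1-\alpha$, and we take $\zeta_n=a_n'$. Any limit point $\zeta$ of the $\zeta_n$ lies in $[z_-,-r]\cup[r,z_+]$. Hence $\lambda=\Lambda(\zeta)\in\Sigma$, a contradiction.

\emph{Part (iii).} For $p>\alpha$ there is no atom at $0$, so $\lambda_1\to\Lambda(z_-)$ by (i). Moreover $z_-<-r<-b$, and $\II=\II_1$ to the left of $-b$. By Lemma \ref{lem:ld}(a), the minimum of $z_C$ over the stars is almost surely at least $z_--o(1)$. By Lemma \ref{lem:ld}(b), applied to the disjoint stars of (J3), it is at most $z_-+o(1)$. Hence $d_{\min}/n\to a+z_-$. The formula follows from $\Lambda(z_-)=(a+z_-)(1+b/z_-)$.
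\end{proof}

\section{Proof of the homological thresholds}\label{sec:hom}

The $q$-cocycles of $Y$ form the kernel of $DB_{q+1}^\top$, and the coboundaries form the kernel of $B_{q+1}^\top$. Hence $B_{q+1}^\top$ induces the first of the identifications
\begin{equation}\label{eq:hom}
H^q(Y;\RR)\cong\im Q\cap\ker D,\qquad H_{q+1}(Y;\RR)=\ker Q\cap\im D .
\end{equation}
It sends the indicator of a $q$-simplex with star $C$ to $\sqrt n\,u_C$.

Replacing $(Q,D,\alpha_n,p_n)$ by $(1-Q,1-D,1-\alpha_n,1-p_n)$, and exchanging stars with shells, leaves $X$ and every $z_C$ unchanged. It exchanges $a$ with $b$, $\gamma_+$ with $\gamma_-$, and the two spaces in \eqref{eq:hom}. The arguments below use only \eqref{eq:frame}, (J1)--(J3), binomial estimates and Proposition \ref{prop:key}, all of which respect this symmetry. We therefore treat degree $q$ only.

\subsection{Structure of the kernel}

Let $p>\alpha$, so that $a>r>b$, and put $m=\lfloor h/\gamma_+\rfloor$. Since $\II_1(-a)=\gamma_+$, every sufficiently small $\epsilon>0$ satisfies
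\begin{equation}\label{eq:eps}
2\epsilon<a-b,\qquad (m+1)\,\II_1(-a+2\epsilon)>h .
\end{equation}
Fix such an $\epsilon$, and let $\cV$ be the family of stars of degree at most $2\epsilon n$.

\begin{proposition}[Kernel]\label{prop:kernel}
Eventually, $\im Q\cap\ker D$ is contained in the span of $\{u_C:C\in\cV\}$. Moreover, $\cV$ splits into clusters of at most $m$ stars, such that stars in different clusters are disjoint.
\end{proposition}

\begin{proof}
Let $K$ be given by Proposition \ref{prop:key} for $z=-a$ and $\epsilon$, and fix an integer $R>6\sqrt K$.

\emph{Step 1: clusters.} Link two stars if their distance is at most $2R$, and let the clusters be the connected components of $\cV$. There are $e^{nh+o(n)}$ connected families of $m+1$ stars. After removing their $O(1)$ shared elements, the stars of such a family are independent. So the probability that all of them belong to $\cV$ is at most $\exp(-(m+1)n\II_1(-a+2\epsilon)+o(n))$. By \eqref{eq:eps}, eventually every cluster has at most $m$ stars.

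\emph{Step 2: emptying a cluster.} For a family $\cU$ of at most $m$ stars, possibly empty, let $\xi^\cU$ be obtained from $\xi$ by setting all variables in these stars to zero. Let $X^\cU$ be the corresponding matrix. The law of $\xi^\cU$ is the law of $\xi$ conditioned on an event of probability at least $(1-p_n)^{mn}$. There are at most $2^{mn}$ families. Hence, with probability at least $1-\exp(O(n)-c_0n^{1.1})$, inequality \eqref{eq:key} holds for all the configurations $\xi^\cU$ simultaneously.

In any configuration, a shell has $z_C\ge-b-o(1)>-a+\epsilon$, and a star with $|z_C+a|\le\epsilon$ has degree at most $\epsilon n+o(n)$. Passing from $\xi$ to $\xi^\cU$ changes the degree of a star outside $\cU$ by at most $2m$. Thus, for $\cU\subset\cV$, only stars of $\cV$ appear in the sum in \eqref{eq:key}. Eventually, for every $\cU\subset\cV$ with $|\cU|\le m$,
\begin{equation}\label{eq:local}
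|v|\le\sqrt K\,|(X^\cU+a)v|\qquad\text{whenever }v\perp u_C\text{ for all }C\in\cV .
\end{equation}

\emph{Step 3: localization.} Let $v\in\im Q\cap\ker D$, and let $g$ be its component orthogonal to all $u_C$ with $C\in\cV$. We show that $g=0$, using a cutoff as in the IMS localization method for Schr\"odinger operators \cite{CFKS}.

Let $V\subset\Delta$ be the union of the stars of $\cV$. Put $\widetilde D=D\mathbf 1_{\Delta\setminus V}$ and $\widetilde X=S(\widetilde D-p_n)$. The vector $v-g$ lies in $\im Q$ and is supported on $V$. Hence $Qg=g$ and $\widetilde Dg=0$, so that $\widetilde Xg=-a_ng$.

Let $\chi$ be multiplication by $(1-\operatorname{dist}(\cdot,V)/R)_+$, with $\chi=0$ if $V$ is empty. Let $\Gamma_i$ be the coordinate projection onto the elements at distance $i$ from $V$. Since $S$ connects only adjacent elements,
\[
S\chi-\chi S=\frac1R\sum_{i=0}^{R-1}\Gamma_{i+1}S\Gamma_i-\frac1R\sum_{i=0}^{R-1}\Gamma_iS\Gamma_{i+1}.
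\]
Each sum is an orthogonal sum of blocks of $S$, and so has norm at most $1$. As $\chi$ commutes with $\widetilde D$, we get $\|\widetilde X\chi-\chi\widetilde X\|\le2/R$. Since $a_n\to a$, for large $n$
\begin{equation}\label{eq:cut}
|(\widetilde X+a)\chi g|\le\frac3R|g|,\qquad |(\widetilde X+a)(1-\chi)g|\le\frac3R|g| .
\end{equation}

The vector $(1-\chi)g$ vanishes on $V$, so $\widetilde X$ and $X$ agree on it. By \eqref{eq:local} with $\cU=\emptyset$ and \eqref{eq:cut}, $|(1-\chi)g|\le3\sqrt K|g|/R$.

Next write $\chi g=\sum_\cU g_\cU$, where $\cU$ runs over the clusters and $g_\cU$ is supported within distance $R-1$ of the stars of $\cU$. Each $g_\cU$ agrees with $g$ on the stars of $\cU$ and vanishes on the other stars of $\cV$. It is therefore orthogonal to all $u_C$ with $C\in\cV$. Moreover $(\widetilde X+a)g_\cU=(X^\cU+a)g_\cU$, and these vectors have disjoint supports. Squaring \eqref{eq:local}, summing over the clusters and using \eqref{eq:cut} gives $|\chi g|\le3\sqrt K|g|/R$.

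Altogether $|g|\le6\sqrt K|g|/R$, and so $g=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:homology}}

\begin{proof}
Let $p>\alpha$. By Proposition \ref{prop:kernel}, eventually every $v\in\im Q\cap\ker D$ is a sum over the clusters of vectors $v_\cU\in\operatorname{span}\{u_C:C\in\cU\}$. These have disjoint supports, so $Dv_\cU=0$ for each $\cU$. Under \eqref{eq:hom}, $v_\cU$ is the class of a cocycle supported on at most $m$ simplices. This proves (ii). If $p>p_+$, then $m=0$, and so $\beta_q=0$.

For every $p$, a star $C$ of degree zero gives $u_C\in\im Q\cap\ker D$. A given star has degree zero with probability $e^{-n\gamma_++o(n)}$. If $p<p_+$, then $h>\gamma_+$, and (J3) and Chernoff's bound show that eventually
\[
\beta_q\ge e^{n(h-\gamma_+)-o(n)}.
\]
This completes (i). If $\alpha<p<p_+$, Proposition \ref{prop:kernel} and Markov's inequality also give, eventually,
\[
\beta_q\le|\cV|\le e^{n(h-\II_1(-a+2\epsilon))+o(n)} .
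\]
Letting $\epsilon\to0$ proves (iii).

The hypothesis of (iv) forces $p=p_+$, so $m=1$. The stars of $\cV$ are then eventually disjoint, and $\beta_q$ equals the number of stars of degree zero. Fix $j\ge1$. Each star meets only polynomially many others, so all but a fraction $o(1)$ of the $j$-tuples of distinct stars are pairwise disjoint. The stars of such a tuple all have degree zero with probability $(1-p_n)^{j(n-q-1)}$. For any other tuple, this probability is larger by at most the bounded factor $(1-p_n)^{-j^2}$, by (J2). Hence the $j$-th factorial moment of the number of stars of degree zero tends to $\nu^j$. This proves the Poisson limit.
\end{proof}

\end{document}
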